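# WHEN IS BÜHLMANN'S MINIMAX CREDIBILITY ESTIMATOR MINIMAX AMONG ALL ESTIMATORS?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bühlmann's minimax credibility game is studied with nonlinear estimators admitted. The collective mean lies in an interval of half-length $M>0$, the within and between variances are at most $v>0$ and $w\ge0$, the distributions are otherwise arbitrary, and the loss is squared error. The linear minimax estimator is shown to be minimax among all estimators, at every sample size, if and only if

$$\frac{M}{\sqrt{v+w+M^2}}\le\frac{\Gamma((\kappa+1)/2)}{\sqrt\pi\,\Gamma(\kappa/2+1)},\qquad \kappa=\frac{v}{w+M^2}.$$

Otherwise it is minimax only below a finite critical sample size, and its excess risk is of exact order $n^{-2}$. With total variances in place of variances, the same criterion holds for mean vectors whose collective mean lies in a rectangle of half-diagonal $M$. For an arbitrary compact set of circumradius $M$, the condition $w\ge1.37M^2$ is sufficient in every dimension.

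## Keywords and phrases

Minimax credibility; exact credibility; least favourable prior; Dirichlet process; exponential families; compact sets.

## 1. INTRODUCTION

BÜHLMANN (1976) treated experience rating as a game between an actuary and nature. Nature selects a family of claim distributions and a distribution for the risk parameter $\Theta$. The actuary sees claims $X_1,\dots,X_n$, which are i.i.d. given $\Theta$, and estimates their mean $\mu(\Theta)$ under squared error loss. After a shift of origin, the constraints on nature that matter are

$$E\sigma^2(\Theta)\le v,\qquad \operatorname{Var}\mu(\Theta)\le w,\qquad |E\mu(\Theta)|\le M.$$

If the actuary must use a linear function of $\bar X$, the minimax choice is

$$d_n=\frac{X_1+\dots+X_n}{n+\kappa},\qquad \kappa=\frac{v}{w+M^2}.$$

DYKSTRA (1990) pointed out that a nonlinear estimator might do much better. He then proved that a linear estimator is minimax in a different game, where the observations lie in a compact set and there are no moment constraints. For Bühlmann's own game the matter appears not to have been settled. BLIER-WONG (2026, Proposition 1) treats the same moment intervals, with unequal exposures, but only for linear estimators. The gamma-minimax results of EICHENAUER et al. (1988) and BORATYŃSKA admit all estimators, but fix a parametric family of claim distributions. The difficulty is that nature's set of strategies is not convex, since mixing collectives with different means raises the between variance.

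We show that $d_n$ is minimax among all estimators for every $n$ precisely when

$$M\le b\,\sqrt{v+w+M^2},\qquad\text{where}\quad b=b(\kappa)=\frac{\Gamma((\kappa+1)/2)}{\sqrt\pi\,\Gamma(\kappa/2+1)}. \tag{1.1}$$

If (1.1) fails, there is a finite $N\ge3$ such that $d_n$ is minimax just for $n<N$. The saving from nonlinear estimators is then of exact order $n^{-2}$, which is also the order of the saving of $d_n$ over $\bar X$. It never exceeds 20 per cent. We characterize $N$ by an extremal problem, but have no closed form for it or for the improved estimator.

The criterion comes from a sharp inequality. Among all centred models in which $d_n$ is the Bayes rule for every $n$, the ratio $E|\mu(\Theta)|/(EX_1^2)^{1/2}$ is largest for a symmetric Dirichlet prior on two points. This is the type of prior used by HODGES and LEHMANN (1950) and by Dykstra. We work throughout with mean vectors, and a compact set now constrains the collective mean.

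## 2. RESULTS

Let $P$ be a random distribution on $R^k$, and given $P$ let $X_1,X_2,\dots$ be i.i.d. from $P$. The law of $P$ is called a *model*, and we always assume $E\|X_1\|^2<\infty$. A model with $k=1$ is called *scalar*. Write $Pf=\int f\,dP$ and

$$\mu=Px,\qquad \sigma^2=P\|x-\mu\|^2,\qquad m=E\mu,\qquad S_n=X_1+\dots+X_n.$$

Fix $v>0$, $w\ge0$ and a compact set $K\subset R^k$ with more than one point. Nature's class $\mathscr N$ consists of all models with

$$E\sigma^2\le v,\qquad E\|\mu-m\|^2\le w,\qquad m\in K.$$

The minimax risk is $R_n=\inf_d\sup_{\mathscr N}E\|d(X_1,\dots,X_n)-\mu\|^2$. The infimum is over all measurable $d$, and "minimax" will always refer to this class.

By Lemmas 2.1–2.3 of DYKSTRA (1990), there is a distribution $P_0$ on $K$ which is carried by the points of $K$ farthest from its mean. Take that mean as the origin and call the farthest distance $M$. Thus $M$ is the circumradius of $K$. Put

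$$\tau=w+M^2,\qquad \kappa=v/\tau,\qquad a^2=v+\tau=(1+\kappa)\tau,\qquad d_n=\frac{S_n}{n+\kappa}.$$

Every model in $\mathscr N$ has $E\|X_1\|^2\le a^2$ and

$$(n+\kappa)^2E\|d_n-\mu\|^2=nE\sigma^2+\kappa^2E\|\mu\|^2\le(n+\kappa)v-\kappa^2(M^2-\|m\|^2). \tag{2.1}$$

Equality holds when both variance bounds are attained, so the maximum risk of $d_n$ is $v/(n+\kappa)$.

Call a model *exact at $n$* if $E[\mu\mid X_1,\dots,X_n]=d_n$. Exactness is preserved by mixing models and by linear maps of the observations. Conditioning on fewer observations shows that exactness at $n$ implies exactness at $0,1,\dots,n-1$. In particular, it gives $m=0$ and $E\|X_1\|^2=(1+\kappa)E\|\mu\|^2$.

The first lemma describes when an exact model can serve as a mixed strategy for nature.

**Lemma 2.1.** Suppose a model is exact at $n$, and that $P$ can be coupled with a random vector $Y\in K$ such that $\|Y\|=M$, $EY=0$ and, for a constant $\rho\ge1$,

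$$E[\mu\mid Y]=\rho Y,\qquad E[\|\mu\|^2\mid Y]=\tau,\qquad E[\sigma^2\mid Y]=v. \tag{2.2}$$

Then $d_n$ is minimax.

**Proof.** Let $Y'$ equal $Y$ with probability $1/\rho$, and otherwise be an independent copy of $Y$. Then (2.2) holds for $Y'$ with $\rho=1$. Given $Y'$, the law of $P$ therefore has collective mean $Y'$, between variance $\tau-M^2=w$ and within variance $v$. So the model is a mixture of members of $\mathscr N$. Its Bayes rule is $d_n$, with Bayes risk $v/(n+\kappa)$, and no estimator can have a smaller maximum risk. □

This leads to the extremal problem

$$b_n=\sup\{E|\mu|:\ \text{the model is scalar, exact at } n,\text{ and } EX_1^2\le1\}.$$

The $b_n$ depend only on $n$ and $\kappa$, and are nonincreasing in $n$. By scaling, $E|\mu|\le b_n(EX_1^2)^{1/2}$ in every scalar model which is exact at $n$.

In the *beta model*, $X_i=\pm1$ and $P\{1\}$ has the beta$(\kappa/2,\kappa/2)$ distribution. This model is exact at every $n$. Its $\mu$ has density $(1-t^2)^{\kappa/2-1}/B(\kappa/2,1/2)$ on $(-1,1)$, so

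$$E|\mu|=\frac{2}{\kappa B(\kappa/2,1/2)}=b.$$

Hence $b_n\ge b$.

For a scalar model and a bounded continuous $h$ on $R^n$, put

$$\Lambda_n(h)=E\big[h(X_1,\dots,X_n)\,(S_n-(n+\kappa)\mu)\big].$$

The model is exact at $n$ if and only if $\Lambda_n(h)=0$ for all such $h$.

**Lemma 2.2.** The supremum $b_n$ is attained, with $EX_1^2=1$. For each $\beta>b_n$ there is a bounded continuous $h$ such that every scalar model satisfies

$$E|\mu|\le\tfrac{\beta}{2}(1+EX_1^2)+\Lambda_n(h). \tag{2.3}$$

**Proof.** The models with $EX_1^2\le C$ form a weakly closed set. This set is tight, because $\{P:Px^2\le t\}$ is compact and has probability at least $1-C/t$. It is therefore compact. On it $EX_1^2$ is lower semicontinuous. Also $E|\mu|$ and $\Lambda_n(h)$ are continuous: they become so when $x$ is clipped at $\pm T$ in $\mu$ and $S_n$, and clipping changes them by $O(C/T)$ uniformly. The first assertion follows, with $EX_1^2=1$ by scaling.

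Let $\phi_h$ be the left side of (2.3) minus the right side. Since $|\Lambda_n(h)|\le(2n+\kappa)\sup|h|\,(EX_1^2)^{1/2}$, each set of models $\{\phi_h\ge0\}$ is compact. Suppose a model lies in all these sets. Replacing $h$ by its real multiples shows that the model is exact at $n$. Taking $h=0$ then gives

$$\tfrac{\beta}{2}(1+EX_1^2)\le E|\mu|\le\tfrac{b_n}{2}(1+EX_1^2),$$

which is impossible.

Hence finitely many of the sets, say those of $h_1,\dots,h_r$, have empty intersection. The vectors $(\phi_{h_1},\dots,\phi_{h_r})$ thus form a convex set which misses $[0,\infty)^r$. A separating hyperplane gives weights $\lambda_j\ge0$ with sum one such that $\sum\lambda_j\phi_{h_j}\le0$ for all models. Take $h=\sum\lambda_jh_j$. □

To find $\lim b_n$ we first consider exponential families. For a distribution $Q$ on the line let $L_Q(\theta)=Qe^{\theta x}$, and where this is finite let $Q^\theta(dx)=e^{\theta x}Q(dx)/L_Q(\theta)$. Let $\mathscr G$ be the set of $Q$ which charge both $(-\infty,0)$ and $(0,\infty)$ and have $L_Q$ finite on a nondegenerate interval. Negative powers of $\infty$ are read as zero. For $Q\in\mathscr G$ the integral $Z(Q)=\int L_Q(\theta)^{-\kappa}d\theta$ is positive and finite, and

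$$\pi_Q(d\theta)=L_Q(\theta)^{-\kappa}\,d\theta/Z(Q)$$

is the conjugate prior of JEWELL (1974). Call $Q\in\mathscr G$ *regular* if $L_Q$ tends to infinity at both ends of the interval where it is finite.

The constant in (1.1) comes from the next lemma.

**Lemma 2.3.** If $Q$ is regular, then

$$\int|Q^\theta x|\,\pi_Q(d\theta)\le b\left(\int Q^\theta x^2\,\pi_Q(d\theta)\right)^{1/2}.$$

Equality requires $Q$ to be carried by two points $\pm c$.

**Proof.** Replacing $Q$ by some $Q^\theta$ only shifts the parameter. We may therefore assume that $L=L_Q$ has its minimum at $L(0)=1$. Write $\pi=\pi_Q$ and $Z=Z(Q)$, and note that $Q^\theta x=L'/L$ and $Q^\theta x^2=L''/L$.

Put $A=|L'|/\sqrt{L^2-1}$. The substitution $\ell=L(\theta)$ on each side of zero gives

$$Z\int\frac{|L'|}{L}\,d\pi=2\int_1^\infty\ell^{-\kappa-1}d\ell=\frac2\kappa,\qquad Z\int A\,d\pi=2\int_1^\infty\frac{\ell^{-\kappa}\,d\ell}{\sqrt{\ell^2-1}}=B\Big(\frac\kappa2,\frac12\Big).$$

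So the left side of the asserted inequality equals $b\int A\,d\pi$. By the Cauchy–Schwarz inequality it suffices to prove $\int A^2d\pi\le\int(L''/L)\,d\pi$.

For $\ell>1$ let $\theta_-<0<\theta_+$ be the solutions of $L(\theta)=\ell$, and put $p=L'(\theta_+)>0$ and $q=-L'(\theta_-)>0$. By the same substitution, it is enough to show that

$$\frac{L''(\theta_+)}{p}+\frac{L''(\theta_-)}{q}\ge\frac{\ell\,(p+q)}{\ell^2-1}. \tag{2.4}$$

Let $\bar\theta=(\theta_++\theta_-)/2$, $r=L(\bar\theta)$ and $s=L'(\bar\theta)$, so that $1\le r<\ell$. In $L^2(Q)$ the functions $f=e^{\theta_+x/2}$ and $g=e^{\theta_-x/2}$ satisfy

$$\langle f,f\rangle=\langle g,g\rangle=\ell,\quad\langle f,g\rangle=r,\quad\langle xf,f\rangle=p,\quad\langle xf,g\rangle=s,\quad\langle xg,g\rangle=-q.$$

Projecting $xf$ and $xg$ on the span of $f$ and $g$ yields

$$L''(\theta_+)=\|xf\|^2\ge\frac{\ell p^2-2rps+\ell s^2}{\ell^2-r^2},\qquad L''(\theta_-)=\|xg\|^2\ge\frac{\ell q^2+2rqs+\ell s^2}{\ell^2-r^2}.$$

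Divide by $p$ and $q$ respectively and add. The cross terms cancel, so the left side of (2.4) is at least $\ell(p+q)/(\ell^2-r^2)$. As $r\ge1$, this proves (2.4).

Equality in the lemma forces equality in (2.4) for almost all $\ell$. Then $r=1$ and $\bar\theta=0$, so $L$ is even and $Q$ is symmetric. Also $xf$ lies in the span of $f$ and $g$, so that $x=\alpha+\gamma e^{-\theta_+x}$ on the support of $Q$ for some constants $\alpha,\gamma$. This equation has at most two roots. □

Nature is not confined to an exponential family, so Lemma 2.3 must be transferred to general models. Within a given family, and under conditions on the support, DIACONIS and YLVISAKER (1979) showed that exactness forces the conjugate prior. The following auxiliary lemma plays that role here. The transform $E(Pu)^{-\kappa}$ and the invariance used in its proof are ideas from the theory of Dirichlet and gamma processes (CIFARELLI and REGAZZINI, 1990; TSILEVICH et al., 2001).

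**Lemma 2.4.** Suppose a scalar model is exact at every $n$. Then almost surely $P$ is either regular or the point mass $\delta_0$. Moreover, for every measurable $F\ge0$,

$$E[F(P);\,P\in\mathscr G]=E\left[\int F(P^\theta)\,\pi_P(d\theta);\,P\in\mathscr G\right]. \tag{2.5}$$

**Proof.** Let $f$ be measurable with $0\le f\le c<1$. Exactness at $j\ge0$, tested against $f(X_1)\cdots f(X_j)$, reads

$$E\big[j(Pf)^{j-1}P(xf)-(j+\kappa)\mu\,(Pf)^j\big]=0.$$

Multiply by $\Gamma(\kappa+j)/(\Gamma(\kappa)j!)$ and sum the absolutely convergent series. With $u=1-f$ we obtain

$$E\big[(Pu)^{-\kappa-1}P(xu)\big]=0.$$

By scaling, this holds for all $u$ bounded away from $0$ and $\infty$.

Now let $D$ be a bounded interval, and let $u$ be bounded away from $0$ and $\infty$ on $D$. Put $u_s=ue^{sx}$ on $D$ and $u_s=1$ elsewhere. Since $\partial u_s/\partial s=xu_s-x1_{D^c}$, the last identity gives

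$$E(Pu_\theta)^{-\kappa}-E(Pu_0)^{-\kappa}=\kappa\int_0^\theta E\big[(Pu_s)^{-\kappa-1}P(x1_{D^c})\big]\,ds. \tag{2.6}$$

We use (2.6) twice. First take $u=1$, $\theta>0$ and $D=(t,T]$ with $t\ge0$, and let $T\to\infty$. With $U_s=\exp(sx1_{\{x>t\}})\ge1$, dominated convergence gives

$$\Pr\{L_P(\theta)=\infty\}\le1-E(PU_\theta)^{-\kappa}=-\kappa\int_0^\theta E\big[(PU_s)^{-\kappa-1}P(x1_{\{x\le t\}})\big]\,ds.$$

The right side is at most $\kappa\theta E|X_1|$. So almost surely $L_P$ is finite at some positive point, and hence $PU_s\to1$ as $s\downarrow0$. The right side divided by $\theta$ therefore tends to $-\kappa E[X_1;X_1\le t]$ as $\theta\downarrow0$. Since $EX_1=0$, this limit is arbitrarily small for large $t$. Negative $\theta$ is handled by reflection, and so

$$\Pr\{L_P(\theta)=\infty\}=o(|\theta|)\qquad(\theta\to0). \tag{2.7}$$

Second, fix a real $\theta$ and a function $u$ bounded away from $0$ and $\infty$. Apply (2.6) to $u+\varepsilon e^{-\theta x}$ with $D=[-T,T]$. For $s$ between $0$ and $\theta$, one of $sx$ and $(s-\theta)x$ is nonnegative, so $u_s\ge\min(1,\varepsilon,\inf u)$. The right side of (2.6) thus vanishes as $T\to\infty$, leaving

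$$E\big(P(ue^{\theta x})+\varepsilon\big)^{-\kappa}=E\big(Pu+\varepsilon L_P(-\theta)\big)^{-\kappa}.$$

On letting $\varepsilon\downarrow0$, we find that

$$E\big[G(P^\theta)L_P(\theta)^{-\kappa};\,L_P(\theta)<\infty\big]=E\big[G(P);\,L_P(-\theta)<\infty\big] \tag{2.8}$$

for $G(Q)=(Qu)^{-\kappa}$. The two sides are integrals of $G$ against two measures, both finite by the case $u=1$. Taking $u=1-tf$ and expanding in $t$ shows that $Qf$ has the same moments under both measures, for every bounded measurable $f$. By the Cramér–Wold device the measures agree. Hence (2.8) holds for all measurable $G\ge0$.

Let $G$ be the indicator of the distributions on $[0,\infty)$ other than $\delta_0$. These have $L_Q(-1)<\infty$ and $L_Q(1)>1$, so (2.8) with $\theta=1$ shows that they have probability zero. The same holds for $(-\infty,0]$. Together with (2.7), this gives $P\in\mathscr G\cup\{\delta_0\}$ almost surely.

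Next take $G(Q)=F(Q)L_Q(-\theta)^{-\kappa}/Z(Q)$ on $\mathscr G$, and $G=0$ elsewhere. We have $L_{P^\theta}(-\theta)=1/L_P(\theta)$ and $Z(P^\theta)=L_P(\theta)^\kappa Z(P)$, so $G(P^\theta)=F(P^\theta)/Z(P)$ for $P\in\mathscr G$. Integrating (2.8) over $\theta$ gives (2.5).

Finally, let $\omega$ be the right endpoint of $\{L_P<\infty\}$. Use (2.5) with $F$ the indicator of $\{L_Q(\eta)=\infty\}$. By (2.7),

$$E\big[\pi_P((\omega-\eta,\omega));\,P\in\mathscr G,\ \omega<\infty\big]=o(\eta)\qquad(\eta\downarrow0).$$

Divide by $\eta$. Fatou's lemma gives $L_P(\omega-)=\infty$ almost surely on the event $\{P\in\mathscr G,\ \omega<\infty\}$. If $\omega=\infty$, then $L_P\to\infty$ because $P$ charges $(0,\infty)$. The left endpoint is treated in the same way. □

**Theorem 2.1.** Every scalar model which is exact at every $n$ satisfies

$$E|\mu|\le b\,(EX_1^2)^{1/2}.$$

If $EX_1^2=1$, equality holds only for the beta model. Moreover, $b_1=b_2=(1+\kappa)^{-1/2}$, $b_n>b$ for all $n$, and $b_n\downarrow b$.

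**Proof.** Put $V(P)=\int P^\theta x^2\,\pi_P(d\theta)$ on $\mathscr G$, and $V(\delta_0)=0$. By Lemmas 2.3 and 2.4 and Jensen's inequality,

$$E|\mu|\le b\,E\sqrt V\le b\sqrt{EV}=b\,(EX_1^2)^{1/2}.$$

If $EX_1^2=1$, equality forces $V=1$ and $P$ to be carried by $\pm1$. Then (2.5) identifies the model as the beta model.

By the compactness and continuity in the proof of Lemma 2.2, models attaining $b_n$ have a subsequential limit. This limit is exact at every sample size, and has $EX_1^2\le1$ and $E|\mu|=\lim b_n$. Hence $\lim b_n=b$.

For models with $X_i=\pm1$, exactness at $n$ depends only on the first $n+1$ moments of $\mu$. Let $\nu$ be the law of $\mu$ in the beta model. Let $\psi$ be the residual of $|t|$ after projection in $L^2(\nu)$ on the polynomials of degree at most $n+1$. It is bounded and nonzero. For small $\varepsilon>0$, the distribution $(1+\varepsilon\psi)\nu$ has the required moments and gives $E|\mu|=b+\varepsilon\int\psi^2d\nu$. Thus $b_n>b$.

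Equal masses at $\pm(1+\kappa)^{-1/2}$ match the first three moments of $\nu$, so $b_2\ge(1+\kappa)^{-1/2}$. (The exactness of symmetric priors for two binary observations is also noted by HERNÁNDEZ, 2026.) Conversely, $EX_1^2=(1+\kappa)E\mu^2$ gives $b_1\le(1+\kappa)^{-1/2}$. □

We return to the game. The following condition concerns only the points of $K$ farthest from the origin. It holds for every compact $K$ when $k=1$, and for rectangles in every dimension.

**(A)** There is a vector $e$ with $\pm e\in K$ and $\|e\|=M$ such that, in some orthonormal coordinates, every $x\in K$ with $\|x\|=M$ has $|x_i|=|e_i|$ for all $i$.

**Theorem 2.2.** Assume (A). Then $d_n$ is minimax if and only if $M\le ab_n$. Consequently, $d_n$ is minimax for every $n$ if and only if (1.1) holds. Otherwise there is a finite $N\ge3$ such that $d_n$ is minimax precisely for $n<N$. For fixed $\kappa$, $N\to\infty$ as $M/a\downarrow b$.

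**Proof.** Suppose $M\le ab_n$. Take a scalar model attaining $b_n$, and mix it equally with its reflection. Let $Y=\pm e$ according to the sign of $\mu$, with a fair coin deciding when $\mu=0$. Multiply the observations by the vector $ae/M$. By symmetry, (2.2) holds with $\rho=ab_n/M\ge1$, so Lemma 2.1 applies.

Suppose instead that $M>ab_n$. Choose $\beta$ with $b_n<\beta<M/a$, and take $h$ from Lemma 2.2. Put $a_i=a|e_i|/M$, so that $\sum a_i^2=a^2$. Define a bounded vector statistic $H$ by

$$H_i=a_i\,h(X_{1i}/a_i,\dots,X_{ni}/a_i),$$

with $H_i=0$ if $a_i=0$. Apply (2.3) to the $i$th coordinate divided by $a_i$, multiply by $a_i^2$, and sum over the $i$ with $a_i>0$. Every model in $\mathscr N$ then satisfies

$$E\langle H,\,S_n-(n+\kappa)\mu\rangle\ge g(m),\qquad\text{where}\quad g(m)=\sum_i a_i|m_i|-\beta a^2.$$

Let $d=(S_n-\varepsilon H)/(n+\kappa)$ with $\varepsilon>0$, and let $C=\sup\|H\|^2$. By (2.1),

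$$(n+\kappa)^2E\|d-\mu\|^2\le(n+\kappa)v-\big[\kappa^2(M^2-\|m\|^2)+2\varepsilon g(m)-\varepsilon^2C\big].$$

By (A), $g$ takes the value $\eta=aM-\beta a^2>0$ at every point of $K$ of norm $M$. Hence $M^2-\|m\|^2$ is bounded away from zero on the compact set $\{m\in K:g(m)\le\eta/2\}$. On the rest of $K$ the bracket is at least $\varepsilon\eta-\varepsilon^2C$. For small $\varepsilon$ the bracket therefore has a positive minimum on $K$, and $d$ has smaller maximum risk than $d_n$.

The remaining assertions follow from Theorem 2.1, since $M\le\sqrt\tau=ab_2$. □

We next determine how much is lost by using $d_n$.

**Theorem 2.3.** Assume (A), and let $K$ be convex. Then $R_n\ge0.8\,v/(n+\kappa)$ for all $n$. The sequence

$$\Delta_n=(n+\kappa)^2\left(\frac{v}{n+\kappa}-R_n\right)$$

is nondecreasing and bounded, and its limit is positive if and only if (1.1) fails.

**Proof.** From an estimator $d$ based on $n$ observations, form $d'=((n+\kappa)d+X_{n+1})/(n+1+\kappa)$. Then

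$$(n+1+\kappa)^2E\|d'-\mu\|^2=(n+\kappa)^2E\|d-\mu\|^2+E\sigma^2.$$

Thus $(n+1+\kappa)^2R_{n+1}\le(n+\kappa)^2R_n+v$, which says that $\Delta_{n+1}\ge\Delta_n$.

Since $K$ contains the segment from $-e$ to $e$, nature may use $N(m,v)$ claims along that line, with $|m|\le M$. The van Trees inequality (GILL and LEVIT, 1995), with prior density $M^{-1}\cos^2(\pi m/2M)$, gives $R_n\ge(n/v+\pi^2/M^2)^{-1}$. Hence $\Delta_n\le\pi^2v^2/M^2$. The assertion about the limit now follows from Theorem 2.2.

Nature may also use $N(\mu,v)$ claims along that line with $\mu\sim N(m,w)$. Put $s=v/n$. Given the data, $\mu$ has mean $(w\bar X+sm)/(w+s)$ and variance $ws/(w+s)$. So the risk of any estimator has the form

$$\frac{ws}{w+s}+\Big(\frac{s}{w+s}\Big)^2E(\hat m-m)^2$$

for some statistic $\hat m$. Here $\bar X\sim N(m,w+s)$ is sufficient for $m$. For a bounded normal mean, the linear minimax risk is at most $1.25$ times the minimax risk (DONOHO et al., 1990). Therefore

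$$\sup_{|m|\le M}E(\hat m-m)^2\ge0.8\,\frac{M^2(w+s)}{M^2+w+s}.$$

Substitution gives $R_n\ge0.8\,s\tau/(s+\tau)=0.8\,v/(n+\kappa)$. □

Without (A) we have sufficient conditions which are free of both the dimension and the shape of $K$.

**Theorem 2.4.** For every compact $K$, the estimator $d_1$ is minimax. If either $w(w+M^2)\ge vM^2$ or $w\ge1.37M^2$, then $d_n$ is minimax for every $n$.

**Proof.** In each case we apply Lemma 2.1 with $Y\sim P_0$. Let $Q_0$ be the law of $X_0=aY/M$.

For $n=1$, put $r=(1+\kappa)^{-1/2}$ and $P=r\delta_{X_0}+(1-r)Q_0$. Then $\mu=rX_0$ and $E[\mu\mid X_1]=r^2X_1=d_1$. Also (2.2) holds with $\rho=\sqrt\tau/M\ge1$.

Next, given $Y$, let $P$ be a Dirichlet process with parameter $\kappa Q_0+\delta_{X_0}$. By the posterior formula of FERGUSON (1973), $P$ is unconditionally a Dirichlet process with parameter $\kappa Q_0$, and this model is exact at every $n$. The same formula gives $E[\mu\mid Y]=X_0/(1+\kappa)$ and

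$$E[\|\mu\|^2\mid Y]=E[\langle X_1,X_2\rangle\mid Y]=\frac{E[\langle X_1,X_0+X_1\rangle\mid Y]}{\kappa+2}=\frac{\tau+a^2}{\kappa+2}=\tau.$$

As $\sigma^2=a^2-\|\mu\|^2$, (2.2) holds with $\rho=\tau/(aM)$. This is at least one precisely when $w\tau\ge vM^2$.

For the last case, let $Y_1,\dots,Y_7$ have law $P_0$ and let $\xi_1,\dots,\xi_7$ be standard exponential, all independent. Put $t=(\tau/6M^2)^{1/2}$. Given these variables, let $P$ be the law of $t\kappa\sum_jC_j(Y_j-\bar Y)$, where the $C_j$ are independent Poisson counts with means $\xi_j/\kappa$. Then

$$\mu=t\sum_j\xi_j(Y_j-\bar Y)=t\sum_j(\xi_j-\bar\xi)Y_j,\qquad\sigma^2=t^2\kappa\sum_j\xi_j\|Y_j-\bar Y\|^2.$$

Given the $Y_j$ and the counts from $n$ periods, with totals $T_j$, the mean of $\xi_j$ is $\kappa(1+T_j)/(n+\kappa)$. The conditional mean of $\mu$ is therefore $d_n$, and the model is exact at every $n$.

Let $Y$ be the $Y_j$ whose $\xi_j$ is largest. It is independent of $\xi$. Given $\xi$ and $Y$, the other $Y_j$ are still i.i.d. from $P_0$, so $\langle Y_i,Y_j\rangle$ has conditional mean zero for $i\ne j$. It follows that (2.2) holds with

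$$\rho=t\,E(\max_j\xi_j-\bar\xi)=t\left(\tfrac12+\tfrac13+\dots+\tfrac17\right)=\tfrac{223}{140}\,t.$$

This is at least one when $\tau/M^2\ge6(140/223)^2=2.364\ldots$, and so whenever $w\ge1.37M^2$. □

## 3. EXAMPLES

(1) In Bühlmann's one-dimensional game, (1.1) may be written

$$\frac{w}{M^2}\ge\frac{1}{(1+\kappa)\,b(\kappa)^2}-1.$$

Some values of the right side are as follows.

| $\kappa$ | 1 | 2 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| least $w/M^2$ | $\pi^2/8-1$ | $1/3$ | $19/45$ | $0.501$ | $\pi/2-1$ |

Theorem 2.1, applied to normal claims with their conjugate normal prior, gives $(1+\kappa)b^2\ge2/\pi$. Stirling's formula gives equality in the limit $\kappa\to\infty$. Thus $w\ge(\pi/2-1)M^2$ makes $d_n$ minimax for all $n$ and $v$, and no smaller constant does so.

For instance, take $v=8$ and $w+M^2=4$, so that $\kappa=2$. Then $d_n$ is minimax for all $n$ precisely when $M^2\le3$. In this case $\nu$ is uniform on $(-1,1)$. Masses $1/12$ at $\pm1$ and $5/12$ at $\pm1/\sqrt5$ match its first five moments, so $b_4\ge(1+\sqrt5)/6$. If $3<M^2\le3.49$, then $d_n$ is minimax for $n\le4$ but not for large $n$.

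(2) Bühlmann also allows lower bounds on the two variances. These do not affect Theorem 2.2. The strategies of Lemma 2.1 attain the upper bounds, $d_n$ keeps its maximum risk, and the improved estimator remains available.

Similarly, suppose scalar claims are known to lie in a Borel set containing $\pm a$. The criterion (1.1) is unchanged. For sufficiency, use the beta model on $\pm a$ in Lemma 2.1. For necessity, note that $d_n$ attains the risk $v/(n+\kappa)$ at a model with claims $\pm a$, $\mu=\pm\sqrt\tau$ and $m=M$. In the original units, this covers nonnegative claims whenever the midpoint of the interval for the collective mean is at least $\sqrt{v+w+M^2}$.

(3) Condition (A) holds for the rectangle $\prod_i[-M_i,M_i]$, with $M^2=\sum M_i^2$. It also holds for the ordered set $\{-c\le m_1\le\dots\le m_k\le c\}$, with $e=(c,\dots,c)$. A weighted squared error loss only rescales the coordinates, so Theorems 2.2 and 2.3 apply to both sets when $v$, $w$ and $M$ are measured in the weighted norm. They also apply to an ellipsoid with a single longest axis, since $\pm e$ are then its only farthest points.

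(4) Condition (A) cannot simply be dropped. Let $K$ be a disc of radius $M$ in the plane. Take $\mu\sim N(0,\tau I/2)$, claims $N(\mu,vI/2)$ and $Y=M\mu/\|\mu\|$. This model is exact at every $n$, and (2.2) holds with $\rho=\sqrt{\pi\tau}/(2M)$. So $w\ge(4/\pi-1)M^2$ is sufficient, which for $\kappa=2$ is weaker than the condition $w\ge M^2/3$ required for a square. We do not know the exact threshold for the disc.

## REFERENCES

BLIER-WONG, C. (2026) Risk and ambiguity in linear credibility. arXiv:2612.49758.

BORATYŃSKA, A. Gamma-minimax prediction in exponential families with quadratic variance function. Preprint 661, Institute of Mathematics, Polish Academy of Sciences.

BÜHLMANN, H. (1976) Minimax credibility. *Scand. Actuarial J.*, 65–78.

CIFARELLI, D.M. and REGAZZINI, E. (1990) Distribution functions of means of a Dirichlet process. *Ann. Statist.* **18**, 429–442.

DIACONIS, P. and YLVISAKER, D. (1979) Conjugate priors for exponential families. *Ann. Statist.* **7**, 269–281.

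DONOHO, D.L., LIU, R.C. and MACGIBBON, B. (1990) Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18**, 1416–1437.

DYKSTRA, R. (1990) Minimax estimation of a mean vector for distributions on a compact set. *ASTIN Bulletin* **20**, 173–179.

EICHENAUER, J., LEHN, J. and RETTIG, S. (1988) A gamma-minimax result in credibility theory. *Insurance Math. Econom.* **7**, 49–57.

FERGUSON, T.S. (1973) A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209–230.

GILL, R.D. and LEVIT, B.Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

HERNÁNDEZ, D.G. (2026) When is simple target encoding optimal? Moment exactness for sparse categorical features, and the limits of estimating their information. arXiv:2611.37578.

HODGES, J.L. and LEHMANN, E.L. (1950) Some problems in minimax point estimation. *Ann. Math. Statist.* **21**, 182–197.

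JEWELL, W.S. (1974) Credible means are exact Bayesian for exponential families. *ASTIN Bulletin* **8**, 77–90.

TSILEVICH, N., VERSHIK, A. and YOR, M. (2001) An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *J. Funct. Anal.* **185**, 274–296.
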